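# A Short Completeness Proof for the Static Logics of Intersection and Lexicographic Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag and Occhipinti Liberman axiomatized the static logics of relational evidence under intersection and lexicographic aggregation, over models whose aggregated relation is a preorder. We give a short, self-contained proof of their soundness and strong completeness theorem. One explicit construction handles both logics, without unravelling, and it needs only binary evidence and two levels of priority. We also show that the lexicographic logic is not complete for finite lexicographic models.

*Relational evidence logics* [4, 8] describe an agent who receives several rankings of the possible states and merges them into one. The modality $\Box_0$ expresses support by some single ranking, and $\Box$ expresses support by the merged ranking. The main result of Baltag and Occhipinti Liberman [4, Theorem 1] axiomatizes these modalities, together with the global modality, for two ways of merging: intersection and the lexicographic rule of [1]. Their dynamic completeness results for the two rules are obtained by reduction to this theorem.

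The difficulty is that the canonical relation for $\Box$ need not be the aggregate of the canonical evidence for $\Box_0$. Evidence has to be added to correct the aggregate, but it must not make any new $\Box_0$-formula true. The proof in [4], the only earlier proof of the full theorem that we know of, has three main components:

1. *A detour for intersection.* This case is derived, through a translation of models, from the completeness theorem and the finite model property for neighborhood evidence models [2]. The finite model property concerns single formulas, so as written this step gives only weak completeness.
2. *A tree for the lexicographic rule.* A canonical pre-model is equipped with a function choosing counterexamples to $\Box_0$-formulas. It is then unravelled into a tree with left and right copies of the chosen edges, and the aggregate is computed by an analysis of paths.
3. *A transfer of truth.* A new kind of bounded morphism is introduced and shown to preserve truth. Its back and forth conditions are then checked for the tree.

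The present paper replaces these components as follows.

1. *One construction for both rules.* The states, the evidence and the priorities have the same definition in the two cases. From general modal logic we need only elementary facts about maximal consistent sets.
2. *Levels in place of a tree.* A state is a maximal consistent set paired with a natural number, its level. States are ordered by following the canonical relation to a higher level. For each state $u$, we add the evidence "the actual state is not at or below $u$", with top priority. Together, these pieces of evidence determine the order. Individually they support nothing new, because each of them contains a whole level.
3. *One truth lemma.* Truth is checked directly in the final model, so there is nothing to transfer.

Several ingredients come from earlier work. The canonical evidence for $\Box_0$, and the use of the Pullout axiom to analyze it, are as in [3, 4]. Letting top-priority evidence settle the lexicographic aggregate is an idea of [4]. Using levels to make a preorder antisymmetric is a variant of Segerberg's bulldozing [9]. Recovering an order from its upward closed sets is classical; see [5] for the evidence setting. Copies of states are used to control intersections of neighborhoods in [3], where the state space is doubled, and in [10]. Our contribution is the observation that, after bulldozing, the complements of principal down-sets already supply all the missing evidence, for both rules. For other languages, Wáng and Ågotnes [11] simplify completeness proofs for intersection modalities by building a tree model directly, and Christoff, Gratzl and Roy [7] axiomatize multi-agent priority merge.

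## 1 Models for Relational Evidence

**Evidence orders.** The framework is that of [4]. A *preorder* is a reflexive and transitive relation. We write $R[w]$ for $\{v \mid Rwv\}$, and $R^<wv$ for "$Rwv$ and not $Rvw$".

**Definition 1 (Binary evidence).** A set $e\subseteq W$ determines the preorder $R_e$ on $W$ with
$$R_e wv \quad\text{iff}\quad (w\in e\Rightarrow v\in e).$$
Preorders of this form are called *binary*.

Thus $R_e[w]=e$ if $w\in e$, and $R_e[w]=W$ otherwise. Also, $R_e^<wv$ holds exactly when $w\notin e$ and $v\in e$.

**Aggregation.** An *ordered family* on $W$ is a pair $\langle\mathscr R,\preceq\rangle$, where $\mathscr R$ is a set of preorders on $W$ with $W^2\in\mathscr R$, and $\preceq$ is a preorder on $\mathscr R$, called the *priority order*. Its strict part is written $\prec$.

**Definition 2 (The two rules).** The *intersection rule* is $Ag_\cap(\mathscr R,\preceq)=\bigcap\mathscr R$. The *lexicographic rule* puts $(w,v)$ in $\mathsf{lex}(\mathscr R,\preceq)$ iff every $R\in\mathscr R$ satisfies
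$$Rwv,\quad\text{or}\quad Q^<wv\ \text{ for some } Q\in\mathscr R \text{ with } R\prec Q. \tag{1}$$

**Definition 3 (Models).** Fix a countably infinite set $\mathsf P$ of variables. A *model* $M=\langle W,\langle\mathscr R,\preceq\rangle,V,Ag\rangle$ consists of a non-empty set $W$, an ordered family on $W$, a valuation $V:\mathsf P\to 2^W$, and a rule $Ag\in\{Ag_\cap,\mathsf{lex}\}$ such that $Ag(\mathscr R,\preceq)$ is a preorder. We call $M$ a *$\cap$-model* or a *$\mathsf{lex}$-model*, according to its rule.

*Remark 1.* In [4], the preorder requirement is part of the definition of an aggregator. We state it for the model's own evidence because $\mathsf{lex}$ can fail it when the priority order has an infinite ascending chain. For example, let $W^2\prec R_0\prec R_1\prec\cdots$, where the $R_i$ are distinct linear orders on an infinite set. Suppose they rank three fixed states as $c<a<b$ for even $i$, and as $b<c<a$ for odd $i$. The aggregate then contains $(a,b)$ and $(b,c)$ but not $(a,c)$. So the requirement is needed for the soundness of axiom $\mathsf 4$ for $\Box$, here as in [4].

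**Language and truth.** The language $\mathscr L$ has the grammar
$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_0\varphi\mid\Box\varphi\mid\forall\varphi\qquad(p\in\mathsf P).$$

**Definition 4 (Satisfaction).** Variables are interpreted by $V$, and the connectives classically. With $[\![\varphi]\!]$ denoting the set of states of $M$ that satisfy $\varphi$, the modal clauses are:
$$
\begin{array}{lll}
M,w\models\forall\varphi &\text{iff}& W\subseteq[\![\varphi]\!],\\
M,w\models\Box\varphi &\text{iff}& Ag(\mathscr R,\preceq)[w]\subseteq[\![\varphi]\!],\\
M,w\models\Box_0\varphi &\text{iff}& R[w]\subseteq[\![\varphi]\!]\ \text{ for some } R\in\mathscr R.
\end{array}
$$

## 2 The Static Logics of the Two Rules

**Proof systems.** Table 1 gives the two systems of [4]. For a modality $\bullet$, the axiom names have their usual meaning: $\mathsf K$ is $\bullet(\varphi\to\psi)\to(\bullet\varphi\to\bullet\psi)$, $\mathsf T$ is $\bullet\varphi\to\varphi$, $\mathsf 4$ is $\bullet\varphi\to\bullet\bullet\varphi$, $\mathsf 5$ is $\neg{\bullet\varphi}\to\bullet\neg{\bullet\varphi}$, and $\mathsf N$ is $\bullet\top$.

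**Table 1.** Axioms and rules of $\mathsf L_\cap$ and $\mathsf L_{\mathsf{lex}}$.

| Axiom or rule | System |
|---|---|
| Propositional tautologies and modus ponens | both |
| $\mathsf K,\mathsf T,\mathsf 4,\mathsf 5$ for $\forall$; $\ \mathsf K,\mathsf T,\mathsf 4$ for $\Box$; $\ \mathsf 4$ for $\Box_0$ | both |
| $\forall\varphi\to\Box_0\varphi$ | both |
| Pullout: $(\Box_0\varphi\wedge\forall\psi)\leftrightarrow\Box_0(\varphi\wedge\forall\psi)$ | both |
| Necessitation: from $\varphi$ infer $\forall\varphi$ and $\Box\varphi$ | both |
| Monotonicity: from $\varphi\to\psi$ infer $\Box_0\varphi\to\Box_0\psi$ | both |
| $\Box_0\varphi\to\Box\varphi$ | $\mathsf L_\cap$ |
| $\mathsf T$ and $\mathsf N$ for $\Box_0$; $\ \forall\varphi\to\Box\varphi$ | $\mathsf L_{\mathsf{lex}}$ |

The last row is derivable in $\mathsf L_\cap$, since that system proves $\forall\top$ and the three implications $\forall\varphi\to\Box_0\varphi$, $\ \Box_0\varphi\to\Box\varphi$ and $\Box\varphi\to\varphi$. We may therefore use it in both systems.

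**Completeness.** A set of formulas is *consistent* if no finite conjunction of its members has a provable negation. As usual, strong completeness for a class of models amounts to the satisfiability in that class of every consistent set.

**Theorem 1.** *Over the models of Definition 3, whose aggregated relation is a preorder, $\mathsf L_\cap$ is sound and strongly complete for $\cap$-models, and $\mathsf L_{\mathsf{lex}}$ is sound and strongly complete for $\mathsf{lex}$-models. In each case, every consistent set is satisfied in a model with only binary evidence and at most two levels of priority.*

The first sentence is Theorem 1 of [4]. The second is a by-product of our construction.

**Finite models.** The construction uses infinitely many copies of each maximal consistent set. For the lexicographic rule, infinite models cannot be avoided, even for a single formula.

**Proposition 1.** *The formula $\forall(\neg\Box\Box_0p\wedge\neg\Box\neg\Box_0p)$ is $\mathsf L_{\mathsf{lex}}$-consistent, but it is not satisfied in any $\mathsf{lex}$-model with finitely many states.*

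Both results are proved in the appendix. The proof of Theorem 1 does not use Proposition 1.

## 3 Conclusions and Future Work

Both static completeness results follow from one construction on maximal consistent sets paired with natural numbers. The construction also shows that restricting to binary evidence and two levels of priority does not change the consequence relation of either logic. We have not re-examined the dynamic and conditional languages of [4]. Two questions are left open here:

- *Finite lexicographic models*: By Proposition 1, their logic properly extends $\mathsf L_{\mathsf{lex}}$. Which axioms must be added?
- *Other rules*: The Truth Lemma below uses only one fact about the aggregator, namely that it returns the order $\sqsubseteq$ on our ordered family. Which other natural rules have this property?

## PROOFS APPENDIX

### PROOF OF THEOREM 1

**Soundness.** The axioms $\mathsf K,\mathsf T,\mathsf 4,\mathsf 5$ for $\forall$, the axioms $\mathsf K,\mathsf T,\mathsf 4$ for $\Box$, and $\forall\varphi\to\Box\varphi$ are valid because $\forall$ is interpreted by $W^2$ and $\Box$ by a preorder on $W$. The rules preserve validity by Definition 4.

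For $\Box_0$, both $\mathsf N$ and $\forall\varphi\to\Box_0\varphi$ are witnessed by $W^2\in\mathscr R$, and $\mathsf T$ follows from reflexivity. Axiom $\mathsf 4$ holds because $v\in R[w]$ implies $R[v]\subseteq R[w]$. For Pullout, note that $\forall\psi$ is true everywhere or nowhere. In the first case both sides are equivalent to $\Box_0\varphi$. In the second both are false, since no $R[w]$ is empty. Finally, $\Box_0\varphi\to\Box\varphi$ is valid in $\cap$-models because $\bigcap\mathscr R\subseteq R$ for each $R\in\mathscr R$.

**Completeness.** Let $\mathsf L$ be either system, and let $\Gamma$ be $\mathsf L$-consistent. By Lindenbaum's Lemma, $\Gamma$ extends to a maximal consistent set $x_0$. We build a model of $x_0$ in three steps:

1. *Canonical facts.* We characterize which modal formulas belong to a maximal consistent set.
2. *The model.* We define the states and the evidence, and compute the aggregate.
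3. *Truth.* We match Definition 4 with the characterization from Step 1.

#### Step 1: Canonical facts

This step is standard (cf. [6, Sections 4.2–4.3] and [3, 4]), but we include the arguments. For $\bullet\in\{\forall,\Box\}$ and maximal consistent sets $x,y$, put
$$R^\bullet xy\quad\text{iff}\quad\{\psi\mid\bullet\psi\in x\}\subseteq y.$$
Both relations are reflexive by $\mathsf T$ and transitive by $\mathsf 4$. The relation $R^\forall$ is also symmetric: if $R^\forall xy$ and $\psi\notin x$, then $\forall\neg\forall\psi\in x$ by $\mathsf T$ and $\mathsf 5$, so $\forall\psi\notin y$. From $\forall\varphi\to\Box\varphi$ we get $R^\Box\subseteq R^\forall$.

Let $X=R^\forall[x_0]$, so that $R^\Box[x]\subseteq R^\forall[x]=X$ for all $x\in X$. Write $\|\varphi\|=\{x\in X\mid\varphi\in x\}$. By $\mathsf N$, we have $\|\Box_0\top\|=X$.

**Lemma 1 (Membership).** *For every $x\in X$ and every formula $\varphi$:*

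(a) *$\forall\varphi\in x$ iff $X\subseteq\|\varphi\|$;*

(b) *$\Box\varphi\in x$ iff $R^\Box[x]\subseteq\|\varphi\|$;*

(c) *$\Box_0\varphi\in x$ iff $\|\Box_0\theta\|\subseteq\|\varphi\|$ for some $\theta$ with $\Box_0\theta\in x$.*

*Proof.* Items (a) and (b) say that $\bullet\varphi\in x$ iff $\varphi$ lies in every member of $R^\bullet[x]$. The forward direction is the definition of $R^\bullet$. Conversely, if $\varphi$ lies in every member of $R^\bullet[x]$, then $\{\psi\mid\bullet\psi\in x\}\cup\{\neg\varphi\}$ is inconsistent by Lindenbaum's Lemma. So $\vdash(\psi_1\wedge\dots\wedge\psi_k)\to\varphi$ for some $\bullet\psi_1,\dots,\bullet\psi_k\in x$. Necessitation and $\mathsf K$ give $\bullet\varphi\in x$.

For the forward direction of (c), take $\theta=\varphi$ and use $\mathsf T$ for $\Box_0$. Conversely, suppose that $\Box_0\theta\in x$ and $\|\Box_0\theta\|\subseteq\|\varphi\|$. Then $\Box_0\Box_0\theta\in x$ by $\mathsf 4$, and $\forall(\Box_0\theta\to\varphi)\in x$ by (a). Pullout gives
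$$\Box_0\big(\Box_0\theta\wedge\forall(\Box_0\theta\to\varphi)\big)\in x.$$
The formula under the outer $\Box_0$ provably implies $\varphi$, by $\mathsf T$ for $\forall$. Hence $\Box_0\varphi\in x$ by Monotonicity. ∎

#### Step 2: The model

Let $W=X\times\mathbb N$, and put
$$(x,m)\sqsubseteq(y,n)\quad\text{iff}\quad (x,m)=(y,n),\ \text{ or }\ m<n\text{ and }R^\Box xy.$$
This is a partial order. It is transitive because $R^\Box$ and $<$ are, and antisymmetric because a step to a different state raises the level.

**Definition 5 (The model $M$).** For each formula $\theta$ and each $u\in W$, let
$$e_\theta=\|\Box_0\theta\|\times\mathbb N,\qquad h_u=\{w\in W\mid w\not\sqsubseteq u\}.$$
The components of $M=\langle W,\langle\mathscr R,\preceq\rangle,V,Ag\rangle$ are:

- $\mathscr R=\mathscr H\cup\{R_{e_\theta}\mid\theta\in\mathscr L\}$, where $\mathscr H=\{R_{h_u}\mid u\in W\}$;
- $R\preceq Q$ iff $(R\in\mathscr H\Rightarrow Q\in\mathscr H)$;
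- $V(p)=\|p\|\times\mathbb N$;
- $Ag=Ag_\cap$ if $\mathsf L=\mathsf L_\cap$, and $Ag=\mathsf{lex}$ if $\mathsf L=\mathsf L_{\mathsf{lex}}$.

All members of $\mathscr R$ are binary, and $W^2=R_{e_\top}\in\mathscr R$. The priority order is a preorder with at most two levels: $R\prec Q$ iff $R\notin\mathscr H$ and $Q\in\mathscr H$. (It does not matter whether some $R_{e_\theta}$ happens to lie in $\mathscr H$.) The next lemma shows that the aggregate is a preorder, so $M$ is a model.

**Lemma 2 (Aggregation).** *$Ag(\mathscr R,\preceq)$ is the order $\sqsubseteq$.*

*Proof.* By contraposition, $R_{h_u}wv$ says that $v\sqsubseteq u$ implies $w\sqsubseteq u$. If $w\sqsubseteq v$, this holds for all $u$ by transitivity. If it holds for all $u$, then taking $u=v$ gives $w\sqsubseteq v$. Hence
$$\bigcap\mathscr H={\sqsubseteq}. \tag{2}$$

*Intersection.* The system $\mathsf L_\cap$ proves $\Box_0\theta\to\Box_0\Box_0\theta$ and $\Box_0\Box_0\theta\to\Box\Box_0\theta$. So each $e_\theta$ is upward closed under $\sqsubseteq$, that is, ${\sqsubseteq}\subseteq R_{e_\theta}$. With (2), this gives $\bigcap\mathscr R={\sqsubseteq}$.

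*The lexicographic rule.* Nothing has strict priority over a member of $\mathscr H$, so $\mathsf{lex}(\mathscr R,\preceq)\subseteq\bigcap\mathscr H={\sqsubseteq}$. Conversely, let $w\sqsubseteq v$ and $R\in\mathscr R$. We check (1). If $w=v$ or $R\in\mathscr H$, then $Rwv$, by reflexivity or by (2). Otherwise $w\neq v$ and $R\notin\mathscr H$. Then $v\in h_w$ by antisymmetry, while $w\notin h_w$. So $Q=R_{h_w}$ satisfies both $Q^<wv$ and $R\prec Q$. ∎

#### Step 3: Truth

**Lemma 3 (Truth Lemma).** *In $M$, we have $[\![\varphi]\!]=\|\varphi\|\times\mathbb N$ for every formula $\varphi$.*

*Proof.* Let $\beta:W\to X$ be the first projection. For each state $w=(x,m)$, we claim:

(a) $\beta(W)=X$;

(b) $\beta(\{v\mid w\sqsubseteq v\})=R^\Box[x]$;

(c) $\{\beta(R[w])\mid R\in\mathscr R\}=\{\,\|\Box_0\theta\|\mid\Box_0\theta\in x\,\}$.

Item (a) is immediate. In (b), the inclusion $\subseteq$ follows from the definition of $\sqsubseteq$ and the reflexivity of $R^\Box$. The inclusion $\supseteq$ holds because $R^\Box xy$ implies $w\sqsubseteq(y,m+1)$.

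For (c), if $R=R_{e_\theta}$ with $\Box_0\theta\in x$, then $R[w]=e_\theta$, whose image is $\|\Box_0\theta\|$. For every other $R\in\mathscr R$, the set $R[w]$ is either $W$ or some $h_{(y,n)}$. Since $h_{(y,n)}$ contains the whole level $X\times\{n+1\}$, the image is $X=\|\Box_0\top\|$ in both cases. As $\Box_0\top\in x$, this proves (c).

Now argue by induction on formulas. The atomic and Boolean cases follow from the definition of $V$ and maximal consistency. If the lemma holds for $\varphi$, then for every $A\subseteq W$,
$$A\subseteq[\![\varphi]\!]\quad\text{iff}\quad\beta(A)\subseteq\|\varphi\|.$$
By (a)–(c) and Lemma 2, the truth conditions for $\forall\varphi$, $\Box\varphi$ and $\Box_0\varphi$ at $(x,m)$ therefore become the right-hand sides of Lemma 1(a), (b) and (c). So each of these formulas is true at $(x,m)$ iff it belongs to $x$. ∎

Since $\Gamma\subseteq x_0$, the state $(x_0,0)$ of $M$ satisfies $\Gamma$. The model $M$ uses the rule corresponding to $\mathsf L$, and it has only binary evidence and at most two levels of priority. This proves Theorem 1. ∎

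### PROOF OF PROPOSITION 1

The formula says that, under the aggregated relation, every state has a successor satisfying $\Box_0p$ and a successor refuting it.

**Consistency.** Take $W=\mathbb N$, and let $V(p)$ be the set of even numbers. Let $\mathscr R=\{W^2,R_{V(p)},\le\}$, with priorities $W^2\prec R_{V(p)}\prec{\le}$. The lexicographic aggregate is the usual order $\le$, and $\Box_0p$ holds exactly at the even numbers. So the formula is true in this $\mathsf{lex}$-model, and it is consistent by soundness.

**No finite model.** Consider a $\mathsf{lex}$-model with $W$ finite, so that $\mathscr R$ is finite too. Suppose that both $(w,v)$ and $(v,w)$ lie in the aggregate. We claim that every $R\in\mathscr R$ *ties* $w$ and $v$, meaning that $Rwv$ and $Rvw$.

If not, choose $R$ to be $\prec$-maximal among the relations that do not tie them. By symmetry, assume that $Rwv$ fails. By (1), there is a $Q$ with $R\prec Q$ and $Q^<wv$. This $Q$ does not tie $w$ and $v$ either, contradicting maximality. It follows that $R[w]=R[v]$ for all $R\in\mathscr R$, so $w$ and $v$ agree on $\Box_0p$.

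The aggregate is a preorder on a finite non-empty set, so there is a state $w$ all of whose successors are related back to $w$. These successors all agree with $w$ on $\Box_0p$. Hence the formula is false in the model. ∎
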